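# Training Matérn and Gaussian Kernel SVMs in Nearly Linear Time in Fixed Dimension Using Functional Gain

Claude

*Autonomous unpublished manuscript*

***Abstract*—The known time bounds for decomposition methods for kernel support vector machines (SVMs) are at least quadratic in the number $\ell$ of samples. This paper treats Matérn kernels of any fixed smoothness, and the Gaussian kernel, in any fixed input dimension. We prove that the dual problem can be solved to accuracy $\epsilon$ with $\ell\log^{O(1)}(\ell U/\epsilon)$ operations in exact real arithmetic, where $U$ bounds the targets, the box constraints and the ridge term. The samples and the bandwidth are arbitrary, and the kernel matrix need not have low rank. The result covers hinge-loss classification, support vector regression and least squares SVM (LS-SVM). For Matérn kernels, the key step finds, in polylogarithmic time per iteration, a working set of bounded size whose functional gain (FG) in a reweighted LS-SVM model is within a constant factor of the best gain over all sets of a prescribed bounded size. The constants and the exponent of the logarithm depend on the dimension and the smoothness, and they are very large.**

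***Index Terms*—Decomposition method, fast algorithm, functional gain (FG), support vector machine (SVM), working set selection.**

## I. Introduction

Support vector machines (SVMs) [1] are trained by solving a quadratic program with a dense kernel matrix, bounds on the variables and one equality constraint. The least squares SVM (LS-SVM) [2] leads to the same kind of problem without the bounds. For both, the basic computational question is how the training time must grow with the number $\ell$ of samples and the regularization parameter $C$.

Platt [3] introduced sequential minimal optimization, which updates two variables at a time. Fan *et al.* [4] and Glasmachers and Igel [5] chose the pair by the resulting improvement of the objective. Bo, Jiao and Wang [6] carried this criterion, the functional gain (FG), over to LS-SVM and observed large savings for large $C$. They also pointed to two obstacles: in an SVM the bounds disturb the gain, and searching all pairs for the largest gain is too expensive. Bo and Sminchisescu [7] later used larger greedy working sets for regression.

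Hush *et al.* [8] proved time bounds for decomposition that are quadratic in $\ell$ and polynomial in the inverse accuracy. Ramesh *et al.* [9] gave linear rates that depend on the conditioning, with at least linear work per iteration. Fine and Scheinberg [10] and Gu *et al.* [11] gave interior point methods for kernel matrices of low numerical rank. The latter method takes almost linear time for Gaussian kernels when the radius of the data is small enough relative to the bandwidth. For Matérn kernels, or a small bandwidth, the numerical rank can be of order $\ell$. Schäfer *et al.* [12] solved *linear systems* for kernels of Matérn type in nearly linear time on homogeneously distributed points, and Angleitner *et al.* [13] showed that the inverse can also be compressed for nonuniform points. Even with a linear-time solver, however, the standard path-following bound for an SVM is of order $\ell^{3/2}$.

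We prove that Matérn and Gaussian kernel SVMs in fixed dimension can be trained deterministically in nearly linear time, counted in exact real operations. The dependence on $C$ and on the accuracy is polylogarithmic, and nothing is assumed about the samples or the bandwidth (Theorems 3 and 4). To our knowledge, no such bound was known. Some restriction on the dimension is to be expected: under the strong exponential time hypothesis, high-accuracy training of a Gaussian SVM in dimension $\omega(\log\ell)$ takes almost quadratic time [14].

The Matérn case is the main one, and its proof removes both obstacles of [6]. A barrier replaces the bounds by weights, so that each iteration sees a weighted LS-SVM. A data structure then maintains a working set of large FG without reading the whole gradient. The combination of a barrier, many cheap steps and a dynamic search for the next step follows the flow algorithm of Chen *et al.* [15]. Here bounded working sets take the place of cycles, and we deduce that they suffice from Fefferman's finiteness principle for smooth interpolation [16]–[18]. The recursion on the size of the working set is related to that of Fefferman and Klartag [19].

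## II. Decomposition Using FG

Consider samples $\{\mathbf x_i,y_i\}_{i=1}^\ell$ with $\mathbf x_i\in\mathbb R^d$, where repeated points are allowed. Let $K_{ij}=k(\mathbf x_i,\mathbf x_j)$ and $A=K+\lambda I$ with $\lambda\ge0$. We study the dual problem

$$\max\ \Big\{D(\alpha)=y^T\alpha-\tfrac12\alpha^TA\alpha\Big\}\quad\text{s.t.}\quad\sum_i\alpha_i=\Delta,\quad a_i\le\alpha_i\le b_i\tag{1}$$

where $a_i<b_i$ and the feasible set is nonempty.

Hinge-loss classification has $\lambda=\Delta=0$, with $[a_i,b_i]=[0,C]$ or $[-C,0]$ according to the label. Support vector regression is obtained by listing each point twice. LS-SVM has $\lambda=1/C$ and $\Delta=0$, and the bounds $\pm(1+C\|y\|)$ do not affect its solution. If $\alpha$ is feasible and within $\epsilon$ of the optimal value $D^*$, then $(\alpha-\alpha^*)^TK(\alpha-\alpha^*)\le2\epsilon$. Hence $\sum_i\alpha_ik(\mathbf x_i,\cdot)$ is uniformly within $\sqrt{2\epsilon}$ of the optimal expansion.

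The Matérn kernel of smoothness $\nu>0$ is

$$k(\mathbf x,\mathbf x')=\frac1{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-t}\exp\Big(-\frac{\|\mathbf x-\mathbf x'\|^2}{4t}\Big)dt.\tag{2}$$

The case $\nu=1/2$ is the Laplace kernel. Any bandwidth is absorbed by rescaling the samples. We use (2) until Theorem 4.

Let $U\ge2$ bound $\lambda$ and all $|y_i|,|a_i|,|b_i|$. Let $0<\epsilon<1$ and $\Lambda=\log(2\ell U/\epsilon)$. The constants $c,c_0,c_1,c_2\ge1$ and those in $O(\cdot)$ depend only on $d$ and $\nu$. An *operation* is an exact arithmetic operation, a comparison, an evaluation of $k$ or of an elementary function, or the location of an input coordinate in a grid.

Raising $\lambda$ to $\epsilon/(\ell U^2)$, if it is smaller, changes $D$ by at most $\epsilon/2$. We therefore assume $\lambda\ge\epsilon/(\ell U^2)$ and aim for accuracy $\epsilon/2$.

We first replace $K$ by a multilevel matrix, as in multilevel preconditioning [20]. Put $s=\nu+d/2$, $n=\lceil s\rceil+2$ and $m=\lceil\nu\rceil-1$. Let $C^\nu$ be the space of functions on $\mathbb R^d$ whose derivatives up to order $m$ are bounded and whose $m$th derivatives are Hölder continuous with exponent $\nu-m\in(0,1]$.

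Let $N$ be the tensor-product cardinal B-spline of degree $n$, supported on $[0,n+1]^d$. For $j\ge0$ and $\mathbf z\in\mathbb Z^d$, put $N_{j,\mathbf z}(\mathbf x)=N(2^j\mathbf x-\mathbf z)$. Let $\mathcal S_j$ consist of all combinations of the $N_{j,\mathbf z}$, and let $\mathcal S_{-1}=\{0\}$. We use three standard facts [21].

- **(S1)** $\mathcal S_{j-1}\subset\mathcal S_j$. The $N_{j,\mathbf z}$ of one level are nonnegative and sum to one, and $O(1)$ of them are nonzero at any point.
- **(S2)** The coefficients of $S\in\mathcal S_j$ are at most $c\sup|S|$ in absolute value.
- **(S3)** Every $u\in C^\nu$ is uniformly within $c2^{-j\nu}\|u\|_{C^\nu}$ of an element of $\mathcal S_j$.

Let $L=O(\Lambda)$ be the least positive integer with $\ell2^{-2L\nu}\le\lambda$. Let $\Phi_j$ have the entry $2^{-j\nu}N_{j,\mathbf z}(\mathbf x_i)$ in row $\mathbf z$ and column $i$, with zero rows omitted. Stack $\Phi_0,\dots,\Phi_L$ into $\Phi$, which has $O(L)$ nonzero entries per column. Define $\tilde A=\Phi^T\Phi+\lambda I$.

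*Lemma 1:* $c_0^{-1}A\preceq\tilde A\preceq c_0A$.

*Proof:* The Fourier transform of (2) is proportional to $(1+\|\omega\|^2)^{-s}$. Thus $\alpha^TK\alpha$ is a constant multiple of $\|f\|_{H^{-s}}^2$, where $f$ is the measure with masses $\alpha_i$ at the $\mathbf x_i$.

Let $\Pi_j$ be the orthogonal projection onto $\mathcal S_j\cap L^2$, extended to $H^{-s}$, and let $\Pi_{-1}=0$. These spaces form a multiresolution analysis of regularity greater than $s$. By [22, Ch. 2],

$$\|f\|_{H^{-s}}^2\asymp\sum_{j\ge0}2^{-2js}\|(\Pi_j-\Pi_{j-1})f\|_{L^2}^2\asymp\sum_{j\ge0}2^{-2js}\|\Pi_jf\|_{L^2}^2$$

where the second equivalence follows by summing a geometric series. The functions $2^{jd/2}N_{j,\mathbf z}$ form a Riesz basis, so the $j$th term on the right is equivalent to $\|\Phi_j\alpha\|^2$. Finally, (S1) gives

$$\sum_{j>L}\|\Phi_j\alpha\|^2\le c2^{-2L\nu}\|\alpha\|_1^2\le c\lambda\|\alpha\|^2.\qquad\blacksquare$$

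Section IV reduces (1) to a few problems of the form

$$\max\ \Big\{\tilde D(\alpha)=\tilde y^T\alpha-\tfrac12\alpha^T\tilde A\alpha\Big\}\quad\text{s.t.}\quad a_i\le\alpha_i\le b_i.\tag{3}$$

To remove the boundary effects, define for $\mu>0$

$$D_\mu(\alpha)=\tilde D(\alpha)-\mu\sum_i\phi_i(\alpha_i),\qquad\phi_i(t)=-\log\frac{4(t-a_i)(b_i-t)}{(b_i-a_i)^2}\ge0.\tag{4}$$

At an interior point, let $s_i=\min(\alpha_i-a_i,b_i-\alpha_i)$ and

$$F=\nabla D_\mu(\alpha),\qquad\sigma_i^2=\lambda+\mu/s_i^2,\qquad M=\Phi^T\Phi+\operatorname{diag}(\sigma_i^2).$$

Note that $F_i+(\Phi^T\Phi\alpha)_i$ and $\sigma_i$ depend on $\alpha$ only through $\alpha_i$. The FG of a working set $B$ is

$$g(B)=\max_{\operatorname{supp}\delta\subseteq B}\Big\{F^T\delta-\tfrac12\delta^TM\delta\Big\}=\tfrac12F_B^TM_{BB}^{-1}F_B.\tag{5}$$

This is the gain in an LS-SVM without bias in which sample $i$ has its own regularization parameter $\sigma_i^{-2}$. Algorithm 1 uses a threshold $\theta\in(0,1]$, specified in Theorem 2.

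**Algorithm 1: Decomposition algorithm for (3)**

1) Let $\alpha$ be the center of the box. Take $V>0$ with $V\ge\tilde D^*-\tilde D(\alpha)$, set $\mu=V/\ell$, and begin phase 0.
2) Select $B$ by Algorithm 2.
3) If $2g(B)\ge\theta^2\mu$, add $\frac\theta4\sqrt{\mu/(2g(B))}\,M_{BB}^{-1}F_B$ to $\alpha_B$ and return to step 2).
4) Otherwise the phase ends. Stop if it is the last prescribed phase. If it is not, halve $\mu$ and begin the next phase at step 2).

## III. Working Set Selection in Polylogarithmic Time

Our selection will compete with all working sets of size at most

$$q=2^{\binom{m+d}{d}}.$$

One iteration may change every $F_i$. On most small cubes, however, the change is a spline from a space of bounded dimension. We store summaries that remain valid under all such changes.

The summaries are attached to shifted quadtrees, as in Chan [23]. Let $T$ be the least odd integer above $dq^2$, and put $Z=(n+1)T$. Fix $\tau\in\{0,\dots,T-1\}$. For $J=-1,\dots,L$, the *cubes of level $J$* are the half-open cubes of the grid with side $2^{-J}Z$ and a vertex at $(2Z\tau/T)(1,\dots,1)$. The cubes that contain samples form a forest.

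Join the cubes of level $-1$ by a balanced binary tree, all of whose nodes are given level $-1$. Split the indices in each cube of level $L$ by a balanced binary tree down to singletons, giving all these nodes level $L$. We identify a node $P$ with its set of indices and write $J(P)$ for its level.

This gives $T$ trees. Each node has at most $2^d$ children, all of one level. Each path from the root has at most $H=O(\Lambda)$ nodes.

A tree *respects* an index set $B$ if the following holds: whenever some $N_{j,\mathbf z}$ with $0\le j\le L$ is nonzero at two samples of $B$, these samples lie in one cube of level $j-1$.

*Lemma 2:* Every $B$ with $|B|\le q$ is respected by one of the trees.

*Proof:* For each pair in $B$, it suffices to consider the largest such $j$, because the grids of one tree are nested. The two samples differ by at most $2^{-j}(n+1)$ in each coordinate. In one coordinate, the grid of level $j-1$ of tree $\tau$ cuts at the points

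$$2^{1-j}(n+1)\,(2^j\tau+T\mathbb Z).$$

Since $T$ is odd, cuts of different trees are at least $2^{1-j}(n+1)$ apart. Each pair therefore excludes at most $d$ trees, and $d\binom q2<T$. ∎

For $-1\le J\le L$, define the norm

$$\|\delta\|_{(J)}^2=\sum_i\sigma_i^2\delta_i^2+\sum_{J<j\le L}\|\Phi_j\delta\|^2.\tag{6}$$

In particular, $\|\delta\|_{(-1)}^2=\delta^TM\delta$.

Let $\delta$ be supported in a node $P$ of level $J$. Its *signature* consists of $F^T\delta$ and, if $J\ge0$, the numbers $\sum_i\delta_iN_{J,\mathbf z}(\mathbf x_i)$ for the B-splines whose support meets the level-$J$ cube containing $P$. A signature has at most $r=O(1)$ entries. Write $\delta\equiv_P\delta'$ when two vectors supported in $P$ have the same signature. By (S1), this relation has two properties.

- **(E1)** If $\delta\equiv_P\delta'$, then $\Phi_j\delta=\Phi_j\delta'$ for $0\le j\le J(P)$, and $\delta\equiv_Q\delta'$ for every ancestor $Q$ of $P$.
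- **(E2)** The relation $\equiv_P$ is unchanged if $F$ changes on $P$ by the values of a spline in $\mathcal S_{J(P)}$.

A subset $E'$ of a set $E$ of vectors *$\kappa$-spans* $E$ at $P$ if every member of $E$ is $\equiv_P$-equivalent to a combination of members of $E'$ whose coefficients have absolute sum at most $\kappa$. The next lemma gives elementary forms of barycentric spanners [24] and extent coresets [25].

*Lemma 3:* Given the signatures of a finite set $E$, one can find at most $r$ members that $2^r$-span $E$, and $O(H^r)$ members that $(1+1/H)$-span $E$. This takes $O(|E|\log(2+|E|))$ operations.

*Proof:* Choose a signature whose first coordinate is largest in absolute value, skipping this coordinate if it always vanishes. Eliminate that coordinate from the other signatures, using multipliers of absolute value at most one, and recurse. If $\kappa_r$ bounds the coefficient sums in dimension $r$, then $\kappa_0=0$ and $\kappa_r\le1+2\kappa_{r-1}$. This proves the first statement.

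For the second, partition the resulting coefficient vectors, which have entries in $[-2^r,2^r]$, by a grid of side $1/(rH)$. Keep the members already chosen and one member from each occupied cell. Every signature equals that of its cell representative plus a combination of the chosen signatures with coefficient sum at most $1/H$. ∎

Algorithm 2 stores index sets $R_p(P)$ and sets of sparse vectors $E_{p,J}(P)$, with $R_0(P)=\emptyset$. It recomputes them at *marked* nodes. At the start of a phase all nodes are marked. When $\alpha_i$ changes, we mark:

- the leaf $\{i\}$;
- for each $J<L$, the cubes of level $J$ within sup-norm distance $2^{-J-1}(n+1)$ of $\mathbf x_i$;
- all ancestors of these nodes.

**Algorithm 2: Working set selection using FG**

1) In each tree, visit the marked nodes from the leaves upward. At node $P$, perform steps 2)–4) for $p=1,\dots,q$, and remove the mark.
2) If $P$ is a leaf, set $I_p(P)=P$. Otherwise let $I_p(P)$ be the union of $R_{p-1}(P')$ over its children $P'$.
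3) For each $J=-1,\dots,J(P)$, take a $\|\cdot\|_{(J)}$-orthonormal basis of the vectors supported on $I_p(P)$, together with the sets $E_{p,J}(P')$ of the children. Let $E_{p,J}(P)$ consist of $O(H^r)$ of these vectors that $(1+1/H)$-span them all at $P$.
4) Choose at most $r$ vectors that $2^r$-span $E_{p,J(P)}(P)$ at $P$. Let $R_p(P)$ be the union of their supports.
5) Among the $T$ sets $R_q(\text{root})$, return one with the largest FG.

*Theorem 1:* Algorithm 2 returns a set $B$ with

$$|B|\le c_1,\qquad g(B)\ge c_1^{-1}\max_{|B'|\le q}g(B').\tag{7}$$

Its first call in a phase takes $\ell\Lambda^{O(1)}$ operations. Every later call takes $\Lambda^{O(1)}$ operations.

*Proof: Size.* Every vector in $E_{p,J}(P)$ is supported on $I_p(P')$ for a single node $P'\subseteq P$. Hence, with maxima taken over nodes,

$$\max|R_p|\le r\max\{1,\,2^d\max|R_{p-1}|\}.$$

All the sets $I_p$ and $R_p$ therefore have size $O(1)$.

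*Validity of the stored sets.* Changing $\alpha_i$ by $t$ changes $\sigma_i$ and $F_i$. It changes the other entries of $F$ by the values of

$$-t\sum_{j=0}^L2^{-2j\nu}\sum_{\mathbf z}N_{j,\mathbf z}(\mathbf x_i)N_{j,\mathbf z}.$$

Let $P$ be unmarked, so that $i\notin P$. The terms with $j>J(P)$ vanish on $P$ by the marking rule, and the remaining terms lie in $\mathcal S_{J(P)}$. By (E2), $\equiv_P$ is unchanged. The norms (6) of vectors supported in $P$ are also unchanged, and all descendants of $P$ are unmarked. Thus, after each call, the properties required in steps 2)–4) hold at every node for the current $F$ and $\sigma$.

*Cost.* We maintain $\Phi\alpha$, so that any single $F_i$ can be evaluated in $O(L)$ operations. By Lemma 3, one node then costs $\Lambda^{O(1)}$ operations. There are $O(\ell H)$ nodes. One iteration marks $O(H^2)$ of them, which are found by binary search among the cubes of each level.

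*Gain.* We prove the following claim by induction on $p$.

> Suppose that $\delta$ is supported on at most $p$ indices of a node $Q$, and that the tree respects its support. Then some $\zeta$ supported on $R_p(Q)$ satisfies $\zeta\equiv_Q\delta$ and $\|\zeta\|_{(J(Q))}\le\kappa_p\|\delta\|_{(J(Q))}$, where $\kappa_p\ge1$ is a constant.

Put $\kappa_0=1$ and $J=J(Q)$, and assume $\delta\ne0$. Let $P$ be the lowest node containing the support of $\delta$. If $P$ is a leaf, set $\gamma=\delta$.

Otherwise, write $\delta=\sum\delta_{P'}$ over the children of $P$, and let $J'\ge J$ be their level. Each part has at most $p-1$ nonzero entries. Since the tree respects the support, no B-spline with level in $(J',L]$ is nonzero on two different parts. Consequently,

$$\|\delta\|_{(J')}^2=\sum_{P'}\|\delta_{P'}\|_{(J')}^2.\tag{8}$$

Replace each part by the vector $\zeta_{P'}$ given by induction, and set $\gamma=\sum\zeta_{P'}$. The Cauchy–Schwarz inequality and (8) give $\|\gamma\|_{(J')}^2\le2^d\kappa_{p-1}^2\|\delta\|_{(J')}^2$. By (E1), $\Phi_j\gamma=\Phi_j\delta$ for $j\le J'$.

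In both cases, therefore, $\gamma$ is supported on $I_p(P)$ and

$$\gamma\equiv_Q\delta,\qquad\|\gamma\|_{(J)}\le2^{d/2}\kappa_{p-1}\|\delta\|_{(J)}.$$

Expand $\gamma$ in the orthonormal basis of step 3). The absolute sum of its coefficients is at most $|I_p(P)|^{1/2}\|\gamma\|_{(J)}$. Move from $P$ up to $Q$, replacing the current vectors at each node by combinations from that node's set $E_{p,J}$. Finish with the replacement of step 4) at $Q$.

By (E1), the resulting vector $\zeta$ satisfies $\zeta\equiv_Q\gamma$. The coefficient sum has grown by a factor of at most $(1+1/H)^H2^r\le3\cdot2^r$. All vectors used have unit $\|\cdot\|_{(J)}$-norm, which proves the claim.

Now let $|B'|\le q$, and let $\delta$ attain (5) for $B'$. Apply the claim at the root of a tree given by Lemma 2. We obtain $\zeta$ supported on $R_q(\text{root})$ with $F^T\zeta=F^T\delta$ and $\zeta^TM\zeta\le\kappa_q^2\delta^TM\delta$. Substituting $\zeta/\kappa_q^2$ into (5) gives a gain of at least $g(B')/\kappa_q^2$. ∎

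## IV. Complexity Study

We must show that $\alpha$ is nearly optimal when no small working set has a large gain. We use the following theorem of Fefferman [16]. The value of $q$ is due to Bierstone and Milman [17] and Shvartsman; see [18, Theorems 1.1 and 1.2].

*Finiteness principle:* Let $X\subset\mathbb R^d$ be finite, $f:X\to\mathbb R$, $\xi:X\to[0,\infty)$ and $G>0$. Suppose that for every subset of at most $q$ points there is a function $u$ with $\|u\|_{C^\nu}\le G$ and $|u-f|\le\xi$ on that subset. Then there is a function $u$ with $\|u\|_{C^\nu}\le cG$ and $|u-f|\le c\,\xi$ on $X$.

For $m=0$ this is elementary: truncate $\min_{\mathbf x'\in X}\{f(\mathbf x')+\xi(\mathbf x')+G\|\mathbf x-\mathbf x'\|^\nu\}$ to $[-G,G]$. The tolerance $\xi$ is arbitrary, which allows us to use the barrier weights.

*Lemma 4:* Let $\rho>0$, and suppose that $g(B)\le\rho^2/2$ whenever $|B|\le q$. Then $F=\Phi^Tw+e$, where

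$$\|w\|\le c_2L^{3/2}\rho\sqrt\ell,\qquad|e_i|\le c_2L\rho\,\sigma_i.\tag{9}$$

*Proof:* Fix $B$ with $|B|\le q$. Let $\delta$ attain (5), and put $v=\Phi\delta$. Then

$$F_i=(\Phi^Tv)_i+\sigma_i^2\delta_i\quad(i\in B),\qquad\|v\|^2+\sum_i\sigma_i^2\delta_i^2\le\rho^2.$$

Thus $u_B=\sum_{j,\mathbf z}v_{j,\mathbf z}2^{-j\nu}N_{j,\mathbf z}$ satisfies $|u_B(\mathbf x_i)-F_i|\le\rho\sigma_i$ on $B$. The derivatives of order $t\le m+1$ of its level-$j$ part are bounded by $c\rho2^{j(t-\nu)}$. That part therefore has $C^\nu$-norm at most $c\rho$, and $\|u_B\|_{C^\nu}\le cL\rho$.

Among samples at the same point, keep one with the smallest $\sigma_i$. The finiteness principle gives a function $u$ with

$$\|u\|_{C^\nu}\le cL\rho,\qquad|u(\mathbf x_i)-F_i|\le c\rho\sigma_i\tag{10}$$

for the kept samples. If $i$ was discarded in favor of $i'$, the set $B=\{i,i'\}$ gives $|F_i-F_{i'}|\le2\rho\sigma_i$. So (10) holds for all $i$, with a larger constant.

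Let $S_j\in\mathcal S_j$ approximate $u$ as in (S3), and let $S_{-1}=0$. Applying (S2) to the differences $S_j-S_{j-1}$ gives

$$S_L=\sum_{j=0}^L\sum_{\mathbf z}w_{j,\mathbf z}2^{-j\nu}N_{j,\mathbf z},\qquad|w_{j,\mathbf z}|\le cL\rho.$$

Restrict $w$ to the $O(\ell L)$ rows of $\Phi$. This gives the first bound in (9), and $(\Phi^Tw)_i=S_L(\mathbf x_i)$. The second bound follows from (10), (S3) and $2^{-L\nu}\le\sqrt\lambda\le\sigma_i$. ∎

*Theorem 2:* Let $\theta=(2c_2\sqrt{c_1}L^{3/2})^{-1}$. Algorithm 1 completes phases $0,\dots,t$ in $O(\ell L^3(t+1)^2)$ iterations. At that point

$$\tilde D^*-\tilde D(\alpha)\le(t+2)2^{-t}V.$$

*Proof: Progress of one iteration.* The update $\delta$ in step 3) satisfies

$$\delta^TM\delta=\theta^2\mu/16,\qquad F^T\delta\ge\theta^2\mu/4.$$

The first equality implies $|\delta_i|\le s_i/4$. The iterate therefore stays interior, and $\phi_i''\le4/s_i^2$ along the step. Hence $-\nabla^2D_\mu\preceq4M$ along the step, and $D_\mu$ increases by at least

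$$F^T\delta-2\delta^TM\delta\ge\theta^2\mu/8.\tag{11}$$

*End of a phase.* By (7), Lemma 4 applies with $\rho=\theta\sqrt{c_1\mu}$. It gives

$$\|w\|^2\le\mu\ell/4,\qquad|e_i|\le\tfrac12\big(\sqrt{\mu\lambda}+\mu/s_i\big).$$

Let $\alpha+\delta$ be any interior point, and put $h_i=|\delta_i|/s_i$. The function $\phi_i$ is a sum of two convex logarithmic terms and a constant. Keeping only the term for the nearer bound, we get

$$\phi_i(\alpha_i+\delta_i)-\phi_i(\alpha_i)-\phi_i'(\alpha_i)\delta_i\ge h_i-\log(1+h_i).$$

Here we used $-h-\log(1-h)\ge h-\log(1+h)$ for $0\le h<1$. It follows that

$$\begin{aligned}D_\mu(\alpha+\delta)-D_\mu(\alpha)\le{}&\Big(w^T\Phi\delta-\tfrac12\|\Phi\delta\|^2\Big)+\tfrac12\sum_i\Big(\sqrt{\mu\lambda}\,|\delta_i|-\lambda\delta_i^2\Big)\\&+\mu\sum_i\Big(\log(1+h_i)-\tfrac12h_i\Big)\\\le{}&\frac{\mu\ell}8+\frac{\mu\ell}8+\frac{\mu\ell}4.\end{aligned}\tag{12}$$

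In phase $t$ we have $\mu\ell=2^{-t}V$. Choose $\alpha+\delta$ to be the convex combination of an optimum of (3) and the center of the box, with weight $2^{-t}$ on the center. At this point each $\phi_i\le t$, and $\tilde D\ge\tilde D^*-\mu\ell$ by concavity. By (12), at the end of phase $t$,

$$\tilde D^*-D_\mu(\alpha)\le(t+2)\mu\ell.\tag{13}$$

Since $D_\mu\le\tilde D$, this proves the accuracy bound.

*Number of iterations.* Halving $\mu$ does not decrease $D_\mu(\alpha)$. By (13), or by the choice of $V$ when $t=0$, phase $t$ starts with $\tilde D^*-D_\mu\le2(t+1)\mu\ell$. This difference is always nonnegative. By (11), the phase has at most $16(t+1)\ell/\theta^2$ updates. ∎

We can now prove the main result.

*Theorem 3:* Fix $d\ge1$ and $\nu>0$. For the Matérn kernel (2) and arbitrary samples in $\mathbb R^d$, a deterministic algorithm finds a feasible point of (1) with $D(\alpha)\ge D^*-\epsilon$ in $\ell\log^{O(1)}(2\ell U/\epsilon)$ operations.

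*Proof: Step 1: The equality constraint.* On the box, all partial derivatives of $D$ are bounded by $\beta_0=U+(\ell+U)U$. Consider maximizing $D(\alpha)-\beta\sum_i\alpha_i$ over the box alone. The upper corner is optimal for $\beta=-\beta_0$, and the lower corner is optimal for $\beta=\beta_0$.

By bisection, maintain $\beta_-<\beta_+$ and corresponding $\epsilon/4$-optimal points $\alpha^-,\alpha^+$ with $\sum\alpha_i^-\ge\Delta\ge\sum\alpha_i^+$. Comparison with an optimum of (1) gives

$$D(\alpha^\pm)\ge D^*-\epsilon/4+\beta_\pm\Big(\sum_i\alpha_i^\pm-\Delta\Big).$$

A convex combination of $\alpha^-$ and $\alpha^+$ has sum $\Delta$. By concavity, its value is at least $D^*-\epsilon/4-2\ell U(\beta_+-\beta_-)$. Thus $O(\Lambda)$ bisections give accuracy $\epsilon/2$. We absorb $\beta$ into $y$ and consider only the box from now on.

*Step 2: Products with $K$.* For $0<\eta<1/2$, the fast multipole method [26] computes every entry of $K\alpha$ within $\eta\|\alpha\|_1$ in a total of $\ell\log^{O(1)}(2\ell/\eta)$ operations. We check that this needs no assumption on the samples.

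From (2), at distance $x$ we have $k\le4\nu/x^2$ and $1-k\le cx^{\min(2,\nu)}$. Outside a range of $O(\log(1/\eta))$ dyadic scales, $k$ can therefore be replaced by 0 or 1.

Within this range, call two dyadic cubes of equal size *near* if their grid indices differ by at most $5d$ in every coordinate. Pairs of samples whose cubes are not near at the coarsest scale receive the value 0. Pairs whose cubes are near at the finest scale receive the value 1. Every other pair lies in exactly one product of two cubes that are not near but have near parents. Each cube has $O(1)$ such partners.

On such a product, $\mathbf x-\mathbf x'=\mathbf z_0+\mathbf v$, where $\mathbf z_0$ is the difference of the centers and $\|\mathbf z_0\|\ge5\|\mathbf v\|$. For complex $|t|\le2$, the number $(\mathbf z_0+t\mathbf v)^T(\mathbf z_0+t\mathbf v)$ has positive real part. So (2) is analytic in $t$ and bounded by one there. Its Taylor polynomial of degree $p$ in $\mathbf v$ thus has error at most $2^{-p}$. Chebyshev interpolation of degree $O(\log(1/\eta))$ now gives an explicit factorization of polylogarithmic rank on each product, which proves the stated cost.

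*Step 3: Reduction to (3).* At a point $\alpha$ of the box, define

$$\psi(\delta)=\nabla D(\alpha)^T\delta-\frac{c_0}2\delta^T\tilde A\delta.$$

Lemma 1 gives

$$D(\alpha+\delta)-D(\alpha)\ge\psi(\delta),\qquad\psi\big(c_0^{-2}(\alpha^*-\alpha)\big)\ge c_0^{-2}\big(D^*-D(\alpha)\big).\tag{14}$$

Up to an additive constant, maximizing $\psi/c_0$ over feasible $\alpha+\delta$ is problem (3) with $\tilde y=\tilde A\alpha+\nabla D(\alpha)/c_0$. All its coefficients are $(\ell U)^{O(1)}$, so we may take $V=(\ell U)^{O(1)}$.

Put $\eta'=\epsilon/(16c_0^2)$. By Step 2, we can approximate the gradient so that $\psi$ changes by at most $\eta'$ on feasible steps. By Theorems 1 and 2, we can maximize the resulting function within $\eta'$, using $O(\Lambda)$ phases. Both tasks take $\ell\Lambda^{O(1)}$ operations.

By (14), the new gap is at most $1-c_0^{-2}$ times the old gap, plus $3\eta'$. The initial gap is $(\ell U)^{O(1)}$. After $O(\Lambda)$ rounds it is at most $4c_0^2\eta'=\epsilon/4$, as Step 1 requires. ∎

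The experiments of [6] use the Gaussian kernel. For this kernel, a simpler decomposition works, in which each working set contains all samples in a ball. The argument follows the constraint decomposition method for variational inequalities [27]. The estimate it needs is (15) below.

*Theorem 4:* For fixed $d$, Theorem 3 also holds for $k(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|^2/2)$, and hence for every bandwidth.

*Proof:* Step 1 above still applies, so we consider only the box. Let $W=c\Lambda$ and $\tau=2^{d/2}e^{-W/4}$. Markov's inequality gives $\Pr(\chi_d^2>W)\le\tau$. For large $c$, $\tau$ is below any prescribed power of $\epsilon/(2\ell U)$. In particular, we may assume $10\ell\tau\le\min(1,\lambda)$. Write $\|\delta\|_A^2=\delta^TA\delta$, and similarly for $K$. For $\mathbf z\in\mathbb Z^d$, let

$$B_{\mathbf z}=\{i:\|\mathbf x_i-\mathbf z\|\le W+\sqrt d\}.$$

*Splitting a step.* Let $\pi_{\mathbf z,i}$ be the probability that a normal vector with mean $\mathbf x_i$ and covariance $(W/2)I$ lies in $\mathbf z+[0,1)^d$. Denote the entrywise product by $\circ$. Applying Jensen's inequality on each unit cube and integrating the product of two normal densities gives

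$$\sum_{\mathbf z}\|\pi_{\mathbf z}\circ\delta\|_K^2\le(2\pi W)^{-d/2}\sum_{i,j}\delta_i\delta_je^{-(1+1/W)\|\mathbf x_i-\mathbf x_j\|^2/2}\le\mathbb E\Big|\sum_j\delta_je^{\mathrm i\omega^T\mathbf x_j}\Big|^2$$

where $\omega$ is centered normal with covariance $(1+1/W)I$. On $\|\omega\|^2\le2W$, its density is at most three times the standard normal density. The complement has probability at most $\tau$. The right side is therefore at most $3\|\delta\|_K^2+\tau\ell\|\delta\|^2$.

For each $i$, the weights $\pi_{\mathbf z,i}$ with $i\notin B_{\mathbf z}$ sum to at most $\tau$. Move this weight to $\mathbf z=\lfloor\mathbf x_i\rfloor$, and call the new weights $\pi'$. They are nonnegative, sum to one over $\mathbf z$, and vanish for $i\notin B_{\mathbf z}$. Since $\|\cdot\|_K\le\|\cdot\|_1$, we have $\sum_{\mathbf z}\|(\pi'_{\mathbf z}-\pi_{\mathbf z})\circ\delta\|_K^2\le4\tau^2\ell\|\delta\|^2$. Thus

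$$\sum_{\mathbf z}\|\pi'_{\mathbf z}\circ\delta\|_A^2\le6\|\delta\|_K^2+(10\tau\ell+\lambda)\|\delta\|^2\le6\|\delta\|_A^2.\tag{15}$$

Let $g_{\mathbf z}$ be the largest increase of $D$ by a feasible step supported on $B_{\mathbf z}$. The steps $\pi'_{\mathbf z}\circ(\alpha^*-\alpha)/6$ are feasible. Summing their gains and using (15), we get

$$\sum_{\mathbf z}g_{\mathbf z}\ge\big(D^*-D(\alpha)\big)/6.\tag{16}$$

*Combining steps.* Let $N_0=O(W^d)$ be the number of lattice points within distance $3W+2\sqrt d$ of the origin. Each index lies in at most $N_0$ sets. For any vectors $\delta_{\mathbf z}$ supported on $B_{\mathbf z}$,

$$\Big\|\sum_{\mathbf z}\delta_{\mathbf z}\Big\|_A^2\le2N_0\sum_{\mathbf z}\|\delta_{\mathbf z}\|_A^2.\tag{17}$$

Indeed, pairs of centers within that distance contribute at most half of the right side, by the Cauchy–Schwarz inequality. For the other pairs, the relevant entries of $A$ are at most $e^{-W^2/2}\le\tau$. These pairs contribute at most $\tau(\sum\|\delta_{\mathbf z}\|_1)^2\le\tau N_0\ell\sum\|\delta_{\mathbf z}\|^2$, which is at most the other half.

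Let $\delta_{\mathbf z}$ attain $g_{\mathbf z}$, and add $\sum\delta_{\mathbf z}/(2N_0)$ to $\alpha$. The result is feasible, since each coordinate is a convex combination of feasible values. By (16) and (17), the gap is multiplied by at most $1-1/(12N_0)$. So $O(\Lambda^{d+1})$ rounds suffice.

*Cost of a round.* On $B_{\mathbf z}$, center the coordinates at $\mathbf z$ and write

$$k(\mathbf x,\mathbf x')=e^{-\|\mathbf x\|^2/2}e^{-\|\mathbf x'\|^2/2}e^{\mathbf x^T\mathbf x'}.$$

Truncating the series of the last factor at degree $O(W^2)$ gives a matrix $\Psi^T\Psi$ with entrywise error at most $\tau$. The explicit matrix $\Psi$ has $O(W^{2d})$ rows and columns of norm at most one. The set $B_{\lfloor\mathbf x_i\rfloor}$ contains all samples within distance $W$ of $\mathbf x_i$. These factorizations therefore also give an approximate gradient $\hat F$ with entrywise error at most $\tau\|\alpha\|_1$.

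To solve the approximate problem on $B_{\mathbf z}$, minimize over $w$ the function

$$\tfrac12\|w\|^2+\max_{\delta\ \text{feasible}}\Big\{(\hat F_{B_{\mathbf z}}-\Psi^Tw)^T\delta-\tfrac\lambda2\|\delta\|^2\Big\}.$$

The inner maximizer $\delta(w)$ is found by clipping and is $(\sqrt\ell/\lambda)$-Lipschitz in $w$. The function is 1-strongly convex with gradient $w-\Psi\delta(w)$. Its minimizer satisfies $w^*=\Psi\delta(w^*)$, so $\|w^*\|\le2\ell U$ and $\delta(w^*)$ solves the approximate problem. The ellipsoid method [28] therefore finds a feasible step within distance $\tau$ of $\delta(w^*)$ in $|B_{\mathbf z}|\Lambda^{O(1)}$ operations.

Since $\sum|B_{\mathbf z}|\le N_0\ell$, a round takes $\ell\Lambda^{O(1)}$ operations. The approximations add at most $\tau(\ell U)^{O(1)}$ to the gap in each round, and at most $12N_0$ times this amount in total. For large $c$, the total is below $\epsilon/8$. ∎

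## V. Conclusion

We have proved that, in fixed dimension, SVMs and LS-SVMs with a Gaussian kernel or a Matérn kernel of fixed smoothness can be trained to high accuracy in nearly linear time on arbitrary samples. In the Matérn case, a barrier makes FG applicable in the presence of bounds, the finiteness principle shows that bounded working sets suffice, and a suitable working set can be maintained in polylogarithmic time.

These are complexity results in exact real arithmetic. The constants and logarithmic exponents are far too large for direct use, rounding errors are not analyzed, and no experiments are reported. A practical selection rule with a similar guarantee remains to be found.
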